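# The 4/3 Threshold for Vertex Cover and Partial Vertex Cover on Strong Regular One-Sided Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much expansion helps in unit-cost covering problems. Consider regular graphs, of any degree, whose random-walk matrix has second largest eigenvalue at most a fixed $\lambda\in(0,1)$. We show that, unless P = NP, the best polynomial-time approximation ratio on these graphs is $4/3+2\lambda/9+O(\lambda^2)$, both for vertex cover and for $k$-partial vertex cover. The best previous ratio was $1.6667$, for full coverage and small $\lambda$. For every $\lambda$ we place the threshold for vertex cover between $2-\frac{2(1-\lambda)}{3-2\lambda}$ and $2-\frac{2(1-\lambda)}{3+2\lambda}$.

We also determine the limiting threshold for full and partial set cover when each element lies in exactly $f$ sets. Suppose the set system is a one-sided local spectral expander, and the largest set has at most $\kappa$ times the average size. Then, unless P = NP, the threshold tends to $f^2\kappa/(f\kappa+f-1)$ as $\lambda\to0$. Our lower bounds are reductions from the recently proved tight hardness of unrestricted vertex cover in graphs and hypergraphs.

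**Key Words and Phrases:** Approximation algorithms, vertex cover, partial covering, expanders, semidefinite programming, hardness of approximation.

## 1 Introduction

Vertex cover can be approximated within a factor of 2, and set cover within a factor of $f$ when each element lies in $f$ sets. The same factors are achievable for partial covering, where only $k$ elements must be covered [5, 8]. No smaller constants are possible unless P = NP [12, 13, 14, 15]. It remains to understand which properties of an instance allow a better ratio, and by how much.

Gandhi, Khuller and Srinivasan [8] showed that expansion is one such property. They approximate vertex cover within a constant below 2 on vertex expanders of bounded average degree. Their saving vanishes as the degree grows. For partial vertex cover they obtain a saving only when the maximum degree is bounded.

Recent work removes the dependence on the degree for regular spectral expanders. Bafna, Hsieh and Kothari [3] obtain a ratio slightly below 2. Buhai, Hua, Steurer and Vári-Kakas [6] improve it to $1.6667$ when the second eigenvalue is small. A reduction in [3] implies that no ratio below $4/3$ is possible.

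In this paper we close this gap. As the second eigenvalue tends to zero the threshold tends to $4/3$, for partial as well as full coverage, and we also determine the coefficient of the first-order term. The main rounding rule is the one used in [8]. The gain comes from applying it to a better fractional solution.

### 1.1 Problem Definitions and Previous Work

We view a set system in which each element lies in exactly $f\ge2$ sets as an $f$-uniform hypergraph $H=(V,E)$. Its $n$ vertices are the sets and its $m$ edges are the elements. Repeated edges are allowed, and there are no isolated vertices. We call $H$ *$\kappa$-balanced* if its maximum degree is at most $\kappa$ times its average degree, so $\kappa=1$ means regular. All costs are 1. The parameters $f$, $\kappa\ge1$ and $\lambda\in(0,1)$ are fixed rational constants.

- **Vertex Cover on Expanders:** A graph is a *$\lambda$-expander* if the second largest eigenvalue of its random-walk matrix is at most $\lambda$. Negative eigenvalues are unrestricted, which is why such expanders are called one-sided. We seek a smallest vertex set that covers all edges or, in the partial version, at least $k$ edges.

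  Previous Results: The best known ratio is the $1.6667$ of [6], for regular graphs, full coverage and small $\lambda$. It comes from an algorithm that, when an independent set of density $\alpha\ge 2/5$ exists, finds one of density about $5\alpha-2$. Finding one of constant density is hard when $\alpha<1/4$ [3]. Stronger guarantees are known for 3-colorable graphs [6, 10]. We know of no earlier constant below 2 for partial vertex cover with arbitrary $k$ on expanders of arbitrary degree.

- **Set Cover on Expanders:** If $\tau\subseteq V$ lies in some edge, its *link* $H_\tau$ is the hypergraph with edges $e\setminus\tau$ for all $e\supseteq\tau$. The *graph of* a hypergraph joins two vertices once for each edge containing both. We call $H$ a *$\lambda$-expander* if the graph of every link $H_\tau$ with $|\tau|\le f-2$, including $H_\emptyset=H$, is a $\lambda$-expander. This is one-sided local spectral expansion [16]. We seek a smallest vertex set meeting at least $k$ edges.

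  Previous Results: The ratio $f^2\kappa/(f\kappa+f-1)$ is known for full coverage of nearly *dense* instances. This is due to Imamura and Iwama [11] for graphs and to Cardinal, Karpinski, Schmied and Viehmann [7] for hypergraphs. Their algorithms need maximum degree at least about $n^{f-1}/\log n$. Alev, Jeronimo and Tulsiani [2] approximate constraint satisfaction problems on two-sided high-dimensional expanders, with an additive error in the fraction of satisfied constraints.

### 1.2 Methods and Results

Our bounds are expressed through the function
$$\rho_f(\sigma)=\frac{f}{1+(f-1)\sigma/\kappa}.$$
Constants hidden in $O(\cdot)$ may depend on $f$ and $\kappa$. The exponents of the running times depend on the fixed parameters.

- **Strong Expanders:** On $\kappa$-balanced $\lambda$-expander graphs we approximate $k$-partial vertex cover, for every $k$, within $\rho_2\big(\frac{1-\lambda}{2-\lambda}\big)+O(\lambda^2)$ (Theorem 5.2). Every constant below $\rho_2\big(\frac{1-\lambda}{2-\lambda}\big)$ is NP-hard to achieve, even for full coverage (Theorem 6.3). For regular graphs both bounds are $4/3+2\lambda/9+O(\lambda^2)$.

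- **Any Spectral Gap:** For every $\lambda<1$ and $\epsilon>0$ we approximate vertex cover on these graphs within $\rho_2\big(\frac{1-\lambda}{2+3\lambda}\big)+\epsilon$. In the regular case we approximate partial vertex cover within $16/(9-\lambda)+\epsilon$ (Theorem 3.2). So on regular expanders the best saving below 2 is $\Theta(1-\lambda)$ for both problems, unless P = NP.

- **Independent Sets:** In a regular $\lambda$-expander with an independent set of density $\alpha$, we find one of density $2\alpha-\frac12-2\lambda$ (Corollary 3.3). The curve $2\alpha-\frac12$ is optimal for $\frac14\le\alpha<\frac12$, unless P = NP (Corollary 6.5). Thus the density $1/4$ in the hardness result of [3] is the exact limit as $\lambda\to0$.

- **Set Cover:** On $\kappa$-balanced $f$-uniform $\lambda$-expanders we achieve $\rho_f(1/f)+O(\sqrt\lambda)$ for every $k$ (Theorem 4.3). Every constant below $\rho_f(1/f)=f^2\kappa/(f\kappa+f-1)$ is NP-hard to achieve (Theorem 6.4).

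The idea is easiest to see for full coverage of a regular graph. We solve a semidefinite relaxation and condition it until a typical pair of vertices is nearly uncorrelated. By expansion, the two ends of a typical edge are then nearly independent. If two independent events have a union of probability one, then one of them has probability one. So most edges have an endpoint of fractional value close to 1, and these endpoints make up nearly half of the graph or more. Rounding loses almost nothing on them, and at most a factor of 2 elsewhere. In the worst case half the values are $1$ and half are $1/2$, which gives $4/3$.

Conditioning to remove correlation, and comparing local with global correlation, are techniques from [4, 9, 17]. They were applied to independent sets and colorings in [3, 10], and to hypergraphs in [2]. The scaled rounding is from [8], and we derandomize it by pipage rounding [1]. Our additions are the weighted correlation inequalities of Sections 3 and 5, an induction that needs only one-sided expansion of links, and the treatment of uncovered edges. The reductions refine padding constructions of the kind used in [3, 7].

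## 2 The Relaxation and Its Rounding

Let $OPT$ be the optimal value, and let $\theta=1-k/m$ be the fraction of edges that may remain uncovered. Put $\pi(v)=\deg(v)/(fm)$, so that $\pi(v)\le\kappa/n$. A vertex covers at most $\kappa fm/n$ edges. Hence
$$OPT\ge\frac{(1-\theta)n}{f\kappa}.\tag{1}$$

We write $\mathbf E_v$ for an average over $v\sim\pi$, and $\mathbf E_{u,v}$ for an average over two independent such vertices. We write $\mathbf E_e$ for an average over a uniform edge, and $\mathbf E_{u\sim v}$ for an average over an ordered pair of distinct vertices of a uniform edge.

Assign a binary variable $y_v$ to each vertex, with $y_v=1$ iff $v$ is *not* chosen. A *level-$\ell$ solution with budget $B$* gives a distribution for $(y_v)_{v\in S}$ for every set $S$ of at most $\ell+f$ vertices, and these distributions agree on common variables. For each positive-probability event $\mathcal E$ that fixes at most $\ell$ variables, we require:

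(a) the covariance matrix of $(y_v)_{v\in V}$ given $\mathcal E$ is positive semidefinite;

(b) $\sum_v\Pr[y_v=0\mid\mathcal E]\le B$;

(c) $\sum_e\Pr[y_v=1\text{ for all }v\in e\mid\mathcal E]\le m-k$.

By the Schur complement, (a) says that the conditional second-moment matrix of $(1,(y_v)_{v\in V})$ is positive semidefinite. Multiplying each condition by $\Pr[\mathcal E]$ therefore gives a semidefinite program of size $n^{O(\ell+f)}$. It is feasible for $B=OPT$. Conditioning on one variable lowers the level by one. As is customary, we treat the program as solved exactly. The algorithm conditions only on events of constant probability, so exponentially small numerical errors are harmless.

For the current solution, define
$$p_v=\Pr[y_v=1],\qquad z_e=\Pr[y_v=1\text{ for all }v\in e],\qquad C_{uv}=\mathrm{Cov}(y_u,y_v),$$
and let $\gamma=(\mathbf E_{u,v}C_{uv}^2)^{1/2}$. By (c), $\mathbf E_e z_e\le\theta$.

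Call a vector $q\in[0,1]^V$ *feasible* if $\mathbf E_e\prod_{v\in e}q_v\le\theta$, and let $\mathrm{cost}(q)=\sum_v(1-q_v)$. The algorithm in Figure 1 tries four such vectors. The first two are useful when $\theta$ is small, and the last two otherwise.

---

**Expander-Cover**$(H,k,\eta)$

1. If some set of at most $1/\eta$ vertices covers $k$ edges, return a smallest such set.
2. Find a solution of level $f+\lceil1/\eta^2\rceil$ with the least integer budget $B$.
3. Condition it until $\gamma\le\eta$, using Lemma 2.1.
4. Let $x\in[0,1]^V$ minimize $\sum_vx_v$ subject to $\sum_v\deg(v)x_v=k$.
5. Form the vectors
   - $q^1_v=\max\{0,\,1-f(1-p_v)\}$;
   - $q^2_v=\sqrt\theta$;
   - $q^3_v=\beta p_v$, where $\beta\le1$ is largest with $\beta\,\mathbf E_e\prod_{v\in e}p_v\le\theta$;
   - $q^4_v=(1-x_v)\big(1-\frac{k}{4\kappa fm}\big)$.
6. Round the cheapest feasible vector among these, using Lemma 2.2.

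Figure 1: Algorithm for partial covering on expanders.

---

**Lemma 2.1** *Step 3 can be carried out with at most $1/\eta^2$ conditionings.*

**Proof** Consider the potential $\mathbf E_vC_{vv}\in[0,1/4]$. If $\gamma>\eta$, some $u$ has $\mathbf E_vC_{uv}^2>\eta^2$. Conditioning on $y_u$ lowers the variance of $y_v$ by $C_{uv}^2/C_{uu}\ge4C_{uv}^2$ in expectation. So for one of the two values of $y_u$, its probability times the drop in potential is at least $2\eta^2$. Both factors are then at least $2\eta^2$. We condition on this value and repeat. ■

**Lemma 2.2** *Given a feasible $q$, we can find at most $\mathrm{cost}(q)+1$ vertices covering at least $k$ edges, in polynomial time.*

**Proof** This is pipage rounding [1]. Take two fractional coordinates, and raise one while lowering the other at the same rate. The function $\sum_e\prod_{v\in e}q_v$ is concave along this line. We may therefore move in one direction, without increasing the function, until a coordinate becomes integral. Repeat this, set the last fractional coordinate to 0, and output $\{v:q_v=0\}$. ■

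After Step 1 we have $OPT>1/\eta$, so the extra vertex adds at most $\eta$ to the ratio. It remains to bound the cost of the cheapest feasible vector. From now on $p,z,C,\gamma$ refer to the solution after Step 3, which has level at least $f$ and budget at most $OPT$. Define
$$t_v=\min\Big\{1,\frac{f\,p_v}{f-1}\Big\},\qquad s=1-\mathbf E_vt_v.$$
The next lemma shows that $s$ measures our saving below the factor $f$.

**Lemma 2.3** *The vectors $q^1$ and $q^2$ are feasible. Suppose $\theta\le1/2$ and $s\ge\sigma(1-\sqrt\theta)-\delta$, where $\sigma,\delta\ge0$. Then one of them costs at most $(\rho_f(\sigma)+2f^2\delta)\,OPT$.*

**Proof** The vector $q^2$ is feasible since $\theta^{f/2}\le\theta$. For $q^1$, take an edge $e$ on which all its coordinates are positive. The AM–GM inequality and the union bound give
$$\prod_{v\in e}q^1_v\le\Big(1-\sum_{v\in e}(1-p_v)\Big)^f\le z_e.$$
On other edges the product is 0. So $q^1$ is feasible.

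Checking the cases $p_v\ge1-1/f$ and $p_v<1-1/f$ gives the identity
$$1-q^1_v=f(1-p_v)-(f-1)(1-t_v).$$
Since $\pi(v)\le\kappa/n$, we have $\sum_v(1-t_v)\ge sn/\kappa$. Hence
$$\mathrm{cost}(q^1)\le f\cdot OPT-(f-1)sn/\kappa.\tag{2}$$
Let $c$ be the smaller of the two costs. Then $c\le(1-\sqrt\theta)n$, so $sn\ge\sigma c-\delta n$. Substituting in (2),
$$c\,\big(1+(f-1)\sigma/\kappa\big)\le f\cdot OPT+(f-1)\delta n/\kappa.$$
Finally, $n/\kappa\le2f\cdot OPT$ by (1). ■

Expansion enters only through the following lemma. Its first part is standard [4]. Its second part is close to the comparison of positive and negative eigenvalues in [6].

**Lemma 2.4** *Suppose the graph of $H$ is a $\lambda$-expander, and let $M$ be a positive semidefinite matrix indexed by $V$. Put $R=\lambda\,\mathbf E_vM_{vv}+\mathbf E_{u,v}M_{uv}$.*

*(i) $\mathbf E_{u\sim v}M_{uv}\le R$.*

*(ii) If $M$ has nonnegative entries, the average of $M_{uv}$ over the ends $u,v$ of a stationary two-step walk is at most $2R$.*

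**Proof** Write $M_{uv}=\langle a_u,a_v\rangle$. Expand the function $v\mapsto a_v$ in a $\pi$-orthonormal eigenbasis of the walk, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$. Let $w_i$ be the squared norm of the $i$th coefficient. Then $\sum_iw_i=\mathbf E_vM_{vv}$ and $w_1=\mathbf E_{u,v}M_{uv}$, so $\sum_{\lambda_i>0}\lambda_iw_i\le R$.

The average in (i) is $\sum_i\lambda_iw_i$, which proves (i). Under the hypothesis of (ii) this average is nonnegative. The two-step average is therefore
$$\sum_i\lambda_i^2w_i\le\sum_i|\lambda_i|w_i\le2\sum_{\lambda_i>0}\lambda_iw_i\le 2R.\qquad■$$

## 3 Vertex Cover on Expanders

In this section $H$ is a $\lambda$-expander graph, so $t_v=\min\{1,2p_v\}$. On an edge $uv$ we have $C_{uv}=z_{uv}-p_up_v$. If the edge is always covered and both $p_u$ and $p_v$ are large, its ends are strongly correlated. The next lemma limits the number of such edges.

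**Lemma 3.1** *Let $h:V\to[0,1]$ satisfy $h_v\le Wp_v$ for all $v$, and $h_v=0$ whenever $p_v<\delta$, where $\delta>0$. Put $g_v=h_v(1-p_v)/p_v$, with $g_v=0$ when $h_v=0$. Then*
$$\mathbf E_{u\sim v}h_uh_v\le\lambda\,\mathbf E_vg_v^2+2W^2\theta+W^2\gamma^2/\delta^2.$$

**Proof** Let
$$M_{uv}=\frac{h_u}{p_u^2}\cdot\frac{h_v}{p_v^2}\cdot C_{uv}^2,$$
with zero rows and columns where $h$ vanishes. By the Schur product theorem, $M$ is positive semidefinite. We have $M_{vv}=g_v^2$ and $\mathbf E_{u,v}M_{uv}\le W^2\gamma^2/\delta^2$. On an edge, $C_{uv}^2\ge p_up_v(p_up_v-2z_{uv})$, so $M_{uv}\ge h_uh_v-2W^2z_{uv}$. Now apply Lemma 2.4(i). ■

**Theorem 3.2** *Fix $\epsilon>0$. On $\kappa$-balanced $\lambda$-expander graphs, vertex cover can be approximated in polynomial time within $\rho_2\big(\frac{1-\lambda}{2+3\lambda}\big)+\epsilon$. The same holds for $k$-partial vertex cover when $\theta\le(1-\lambda)^2/64$. On regular $\lambda$-expanders, the ratio $16/(9-\lambda)+\epsilon$ is achievable for every $k$.*

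**Proof** Run the algorithm with $\eta=\delta^2$, for a small constant $\delta$. Let $h_v=t_v$ if $p_v\ge\delta$, and $h_v=0$ otherwise. Lemma 3.1 applies with $W=2$.

If $p_v\le1/2$, then $g_v\le2(1-p_v)=2-t_v$. If $p_v>1/2$, then $g_v\le1=2-t_v$. Since $(2-t)^2\le4-3t$ on $[0,1]$, we get $\mathbf E_vg_v^2\le1+3s$.

In the other direction, $h_uh_v\ge h_u+h_v-1$ and $h_v\ge t_v-2\delta$. So $\mathbf E_{u\sim v}h_uh_v\ge1-2s-4\delta$. The lemma gives
$$1-2s\le\lambda(1+3s)+8\theta+8\delta.$$
Let $\sigma=\frac{1-\lambda}{2+3\lambda}$. If $\sqrt\theta\le(1-\lambda)/8$, then $8\theta\le(1-\lambda)\sqrt\theta$, and therefore
$$s\ge\sigma(1-\sqrt\theta)-4\delta.\tag{3}$$
Lemma 2.3 now proves the first two claims.

Suppose the graph is regular. If $\sqrt\theta\le(1-\lambda)/8$, the last claim follows from $\sigma\ge(1-\lambda)/8$. Otherwise (1) gives
$$\frac{\mathrm{cost}(q^2)}{OPT}\le\frac{2(1-\sqrt\theta)}{1-\theta}=\frac2{1+\sqrt\theta}\le\frac{16}{9-\lambda}.\qquad■$$

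**Corollary 3.3** *If a regular $\lambda$-expander has an independent set of size $\alpha n$, we can find one of size at least $(2\alpha-\frac12-2\lambda)n$ in polynomial time.*

**Proof** Take $\theta=0$ and $\delta=\lambda/8$ above. By (3), $s\ge\frac12-\frac54\lambda-\frac12\lambda$. Since $q^1$ is feasible, its support is an independent set. By (2), the support has size at least $n-\mathrm{cost}(q^1)\ge(2\alpha-1+s)n$. ■

## 4 Partial Set Cover on Expanders

We now allow any $f$ and any $k$. We first show that a typical edge is uncovered with nearly the same probability as under independent choices.

**Lemma 4.1** *Let $H$ be an $f$-uniform $\lambda$-expander. Every family of local distributions of level at least $f$ that satisfies (a) has*
$$\mathbf E_e\Big|z_e-\prod_{v\in e}p_v\Big|\le c_f(\gamma+\sqrt\lambda),\qquad\text{where }c_f=2^f-f-1.$$

**Proof** We use induction on $f$, starting from the trivial case $f=1$.

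For a vertex $w$, let $\pi_w$ be the degree distribution of its link $H_w$. This is also the distribution of a random neighbor of $w$ in the graph of $H$. Let $\beta_w^2$ be the average of $C_{uv}^2$ over independent $u,v\sim\pi_w$. Apply Lemma 2.4 to $M_{uv}=C_{uv}^2$, whose diagonal entries are at most $1/16$. With the Cauchy–Schwarz inequality, this gives
$$\mathbf E_{u\sim v}|C_{uv}|\le\gamma+\tfrac14\sqrt\lambda,\qquad \mathbf E_w\beta_w\le\sqrt2\,\big(\gamma+\tfrac14\sqrt\lambda\big).\tag{4}$$

Suppose $p_w>0$. Let a superscript $w$ denote conditioning on $y_w=1$, and let $\gamma_w^2$ be the average of $(C^w_{uv})^2$ over independent $u,v\sim\pi_w$. By (a) and the law of total covariance, $0\preceq p_wC^w\preceq C$. Scale rows and columns by $\sqrt{\pi_w}$. The Frobenius norm is monotone on positive semidefinite matrices, so $p_w\gamma_w\le\beta_w$.

Choose a uniform edge $e$ and a uniform $w\in e$. Then $w\sim\pi$, and given $w$, the set $e'=e\setminus\{w\}$ is a uniform edge of $H_w$. We have $z_e=p_wz^w_{e'}$ and $p_w(p^w_u-p_u)=C_{uw}$. Therefore
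$$\Big|z_e-\prod_{v\in e}p_v\Big|\le p_w\Big|z^w_{e'}-\prod_{u\in e'}p^w_u\Big|+\sum_{u\in e'}|C_{uw}|.$$
If $p_w=0$, the left side is 0.

The link $H_w$ is an $(f-1)$-uniform $\lambda$-expander, so the induction hypothesis applies to it with the conditioned distributions. Taking expectations and using (4), we obtain the bound
$$c_{f-1}\big(\mathbf E_w\beta_w+\sqrt\lambda\big)+(f-1)(\gamma+\sqrt\lambda)\le(2c_{f-1}+f-1)(\gamma+\sqrt\lambda).$$
The last coefficient equals $c_f$. ■

Put $\xi=2^{f+1}\sqrt\lambda$. When $\eta\le\sqrt\lambda$, the lemma gives
$$\mathbf E_e\prod_{v\in e}p_v\le\theta+\xi.\tag{5}$$
We next handle the case in which a constant fraction of the edges may remain uncovered.

**Lemma 4.2** *For every $\theta_0>0$ there is a $\lambda_0=\lambda_0(f,\kappa,\theta_0)>0$ with the following property. If $H$ is a $\kappa$-balanced $\lambda$-expander, $\lambda\le\lambda_0$, $\eta\le\sqrt\lambda$ and $\theta\ge\theta_0$, then one of $q^3,q^4$ is feasible and costs at most $\frac54OPT$.*

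**Proof** Let $\mu=1/(16f\kappa)$, and take $\lambda_0\le\mu$.

Case I: $k\ge\mu m$. The vector $q^3$ is feasible because $\beta^f\le\beta$. By (5), $1-\beta\le\xi/\theta_0$. By (b) and (1),
$$\mathrm{cost}(q^3)\le OPT+(1-\beta)n\le\Big(1+\frac{f\kappa\xi}{\mu\theta_0}\Big)OPT.$$
This is at most $\frac54OPT$ when $\lambda_0$ is small enough.

Case II: $k<\mu m$. The degrees in an optimal solution sum to at least $k$, so $\sum_vx_v\le OPT$. Let $a=\mathbf E_vx_v=k/(fm)$. By (1),
$$\mathrm{cost}(q^4)\le OPT+\frac{an}{4\kappa}\le\tfrac54OPT.$$
To check feasibility, let $x'=1-q^4$ and $a'=\mathbf E_vx'_v=a+a(1-a)/(4\kappa)$. Then $a(1+\frac1{8\kappa})\le a'\le\mu$. Lemma 2.4(i), with $M_{uv}=x'_ux'_v$, gives $\mathbf E_{u\sim v}x'_ux'_v\le a'(\lambda+a')\le2\mu a'$. By inclusion–exclusion,
$$1-\mathbf E_e\prod_{v\in e}q^4_v\ge fa'-\binom f2\,2\mu a'\ge fa\Big(1+\frac1{8\kappa}\Big)\Big(1-\frac1{16\kappa}\Big)\ge\frac km.\qquad■$$

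**Theorem 4.3** *On $\kappa$-balanced $f$-uniform $\lambda$-expanders, $k$-partial set cover can be approximated in polynomial time, for every $k$, within*
$$\frac{f^2\kappa}{f\kappa+f-1}+O(\sqrt\lambda).$$

**Proof** We may assume that $\lambda$ is small in terms of $f$ and $\kappa$, since otherwise the $f$-approximation given by $q^1$ suffices. Take $\eta=\lambda$. If $\theta\ge1/16$, Lemma 4.2 gives the ratio $5/4+\eta\le4/3\le\rho_f(1/f)$.

Suppose $\theta<1/16$. We have $\prod_{v\in e}t_v\ge1-\sum_{v\in e}(1-t_v)$ and $(f/(f-1))^f\le4$. So (5) gives
$$1-fs\le\mathbf E_e\prod_{v\in e}t_v\le4(\theta+\xi)\le\sqrt\theta+4\xi.$$
Apply Lemma 2.3 with $\sigma=1/f$ and $\delta=4\xi/f$. ■

## 5 Partial Vertex Cover: The First-Order Term

We return to $\lambda$-expander graphs. To obtain the exact coefficient of $\lambda$, we must account for vertices with $p_v=O(\lambda)$, about which Lemma 3.1 says too little. For these we use the covariance matrix itself, giving opposite signs to vertices with small and with large $p_v$. Below, $\mathbf E[Y;\mathcal A]$ denotes the expectation of $Y$ times the indicator of $\mathcal A$.

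**Lemma 5.1** *There is an absolute constant $c_0$ such that, if $\lambda\le1/128$ and $\gamma\le\lambda^3$, then*
$$s\ge\frac{1-\lambda}{2-\lambda}-c_0(\lambda^2+\theta).$$

**Proof** Let $L=\{v:t_v<8\lambda\}$ and $U=\{v:t_v\ge1/4\}$. These sets are disjoint. Put $h_v=0$ on $L$, and $h_v=\min\{1,2t_v\}$ elsewhere. Define
$$T=\mathbf E_v[t_v;\,v\in L],\qquad X=\mathbf E_{u\sim v}[t_u;\,u\in L,\,v\in U],\qquad D=\mathbf E_{u\sim v}(1-h_u)(1-h_v).$$

*Vertices outside $L$.* Lemma 3.1, with $W=4$ and $\delta=4\lambda$, gives
$$\mathbf E_{u\sim v}h_uh_v\le\lambda\,\mathbf E_vg_v^2+32\theta+\lambda^4,\tag{6}$$
where $g_v\le4$. We claim that for $v\notin L$,
$$\lambda g_v^2\le2h_v-(2-\lambda)t_v.$$
If $t_v\le1/2$, the right side is at least $2t_v\ge16\lambda$, which suffices. If $t_v>1/2$, then $h_v=1$ and $g_v^2\le(2/t_v-1)^2$. By convexity on $[1/2,1]$, this is at most $t_v+17(1-t_v)$. The claim follows because $17\lambda\le2$.

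The left side of (6) equals $2\,\mathbf E_vh_v-1+D$. Hence the claim gives
$$(2-\lambda)\,\mathbf E_v[t_v;\,v\notin L]\le1-D+O(\lambda^2+\theta).\tag{7}$$
Also, $h_v\ge1/2$ on $U$, so (6) gives
$$\Pr_{u\sim v}[u,v\in U]=O(\lambda+\theta).\tag{8}$$

*Vertices in $L$.* Let $\omega_v=-2$ on $L$, $\omega_v=2\lambda/p_v$ on $U$, and $\omega_v=0$ elsewhere. On $U$ we have $p_v\ge1/8$, so $\omega_v\le16\lambda$. The number $b_v=\omega_vp_v$ equals $-t_v$ on $L$ and $2\lambda$ on $U$.

Consider the positive semidefinite matrix $M_{uv}=\omega_u\omega_vC_{uv}$. Its diagonal entries are at most $2t_v$ on $L$ and at most $32\lambda^2$ on $U$. Moreover $\mathbf E_{u,v}M_{uv}\le4\gamma\le4\lambda^3$. On an edge, $M_{uv}\ge-32\lambda z_{uv}-b_ub_v$. So Lemma 2.4(i) gives
$$-\mathbf E_{u\sim v}b_ub_v\le2\lambda T+36\lambda^3+32\lambda\theta.$$
Since $\Pr_{u\sim v}[u,v\in L]\le D$, expanding the left side gives
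$$-\mathbf E_{u\sim v}b_ub_v\ge4\lambda X-4\lambda^2\Pr_{u\sim v}[u,v\in U]-64\lambda^2D.$$
Combine these two bounds with (8) and divide by $4\lambda$:
$$X\le T/2+16\lambda D+O(\lambda^2+\theta).$$
If $u\in L$ and $v\notin U$, then $t_u<8\lambda$ and $(1-h_u)(1-h_v)\ge1/2$. Thus $T\le X+16\lambda D$. It follows that
$$T\le64\lambda D+O(\lambda^2+\theta)\le D/2+O(\lambda^2+\theta).$$

Adding $(2-\lambda)T$ to both sides of (7), we get $(2-\lambda)(1-s)\le1+O(\lambda^2+\theta)$, as required. ■

**Theorem 5.2** *On $\kappa$-balanced $\lambda$-expander graphs, $k$-partial vertex cover can be approximated in polynomial time, for every $k$, within $\rho_2\big(\frac{1-\lambda}{2-\lambda}\big)+O(\lambda^2)$. For regular graphs this ratio is $4/3+2\lambda/9+O(\lambda^2)$.*

**Proof** As before, we may assume that $\lambda$ is small. Take $\eta=\lambda^3$ and $\theta_0=\min\{1/2,(3c_0)^{-2}\}$. If $\theta\ge\theta_0$, Lemma 4.2 gives a ratio of at most $4/3$. Otherwise let $\sigma=\frac{1-\lambda}{2-\lambda}\ge\frac13$. Then $c_0\theta\le\sigma\sqrt\theta$, so Lemma 5.1 gives $s\ge\sigma(1-\sqrt\theta)-c_0\lambda^2$. Apply Lemma 2.3. ■

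## 6 Hardness of Approximation

Call a vertex set *independent* if it contains no edge. We use the following known result.

**Theorem 6.1** *For every $f\ge2$ and $\epsilon>0$, it is NP-hard to distinguish between the following cases for an $f$-uniform hypergraph on $n_0$ vertices.*

*Yes: there is a vertex cover of size at most $(1/f+\epsilon)n_0$.*

*No: every independent set has size at most $\epsilon n_0$.*

Khot and Regev [13] derived this from the Unique Games Conjecture, which is proved in [15]. Direct proofs appear in [14] for $f=2$ and in [12] for $f\ge4$. The last three references are 2026 preprints.

Both of our reductions add a set $Z$ of new vertices, which the intended cover takes in full. We may assume that $n_0$ is large and divisible by any fixed constant, by taking disjoint copies. We use rational edge weights whose common denominator is polynomially bounded, so they can be scaled to multiplicities.

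### 6.1 Graphs

For graphs, the multiplicities can be removed.

**Lemma 6.2** *Let $G$ be a $\kappa$-balanced $\lambda$-expander multigraph, and let $\epsilon>0$. In polynomial time we can build a simple $\kappa$-balanced $\lambda$-expander whose maximum independent set density is at least that of $G$, and exceeds it by at most $\epsilon$.*

**Proof** Let $w_{uv}$ be the multiplicities. Choose a polynomially bounded prime $P$ larger than $\lambda^{-2}$, $\epsilon^{-2}$ and every $w_{uv}$. Replace each vertex $u$ by the block $\{u\}\times\mathbb F_P^2$. Join $(u,i,j)$ to $(v,i',j')$ when
$$j+j'-ii'\in\{0,\dots,w_{uv}-1\}.$$
Every degree is multiplied by $P$, so the new graph is $\kappa$-balanced.

For a fixed value of $j+j'-ii'$, the adjacency matrix $N$ between two blocks has $P$ ones in each row and column. Two distinct rows share at most one 1, and they share none exactly when they have the same $i$. Hence $NN^{\mathsf T}\preceq PI+J$, where $J$ is the all-ones matrix. So $N$ has norm at most $\sqrt P$ on vectors of sum zero.

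Functions that are constant on blocks reproduce the spectrum of $G$. On functions that sum to zero on every block, the walk has norm at most $P^{-1/2}<\lambda$. Thus the new graph is a $\lambda$-expander.

The same norm bound shows that two sets of density above $P^{-1/2}$ in adjacent blocks span an edge. So the blocks in which an independent set has density above $\epsilon$ form an independent set of $G$. Conversely, an independent set of $G$ lifts to one of the same density. ■

**Theorem 6.3** *For every $\lambda\in(0,1)$, it is NP-hard to approximate vertex cover on simple $\kappa$-balanced $\lambda$-expanders within any constant below $\rho_2\big(\frac{1-\lambda}{2-\lambda}\big)$.*

**Proof** Let $G_0=(A,E_0)$ be an instance from Theorem 6.1, with $\epsilon\le1/4$. Compute a maximal matching. If more than $\epsilon n_0$ vertices are unmatched, we are in the Yes case. Otherwise delete the unmatched vertices. After replacing $\epsilon$ by $2\epsilon$, we may thus assume that $G_0$ has a perfect matching.

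Fix a rational $\sigma$ with $\frac{1-\lambda}{2-\lambda}<\sigma<\frac12$. Add a set $Z$ of $\zeta$ vertices, where $\zeta=\sigma n/\kappa$ and $n=n_0+\zeta$. We will give each vertex of $Z$ weighted degree $\sigma/\zeta=\kappa/n$, and each vertex of $A$ weighted degree $a=(1-\sigma)/n_0\le1/n$. The degrees sum to 1, so the graph will be $\kappa$-balanced.

Put weight $n^{-3}$ on each edge of $G_0$ and on each pair inside $Z$. Add weight $\nu$ to each matching edge, where
$$n_0\nu=1-2\sigma+n^{-3}\big(\zeta(\zeta-1)-2|E_0|\big).$$
This is positive for large $n$. Let $d(u)$ be the weight placed so far at $u\in A$. Then
$$\frac{d(u)}a=\frac{1-2\sigma}{1-\sigma}+O(1/n)<\lambda,$$
by the choice of $\sigma$. Finally, join each $u\in A$ to every vertex of $Z$ with weight $(a-d(u))/\zeta$. The choice of $\nu$ makes all degrees as stated.

Write the symmetric normalized adjacency matrix as a sum of two parts. The first comes from the edges inside $A$ and inside $Z$. These carry at most a $\lambda$ fraction of the degree at each vertex, so this part has norm at most $\lambda$. The second comes from the edges between $A$ and $Z$. Its off-diagonal block has rank one, so it has one positive eigenvalue. By Weyl's inequality, the graph is a $\lambda$-expander.

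In the Yes case, $Z$ together with a cover of $G_0$ is a cover of density at most $\frac12(1+\sigma/\kappa)+\epsilon$. Each vertex of $Z$ is adjacent to all other vertices, so in the No case every cover has density at least $1-\epsilon$. Apply Lemma 6.2. The gap tends to the claimed ratio as $\epsilon\to0$ and $\sigma\to\frac{1-\lambda}{2-\lambda}$. ■

### 6.2 Hypergraphs

We use the following theorem of Oppenheim [16]. Suppose the graphs of all links $H_\tau$ with $|\tau|\le f-2$ are connected, and those with $|\tau|=f-2$ are $\mu$-expanders, where $0\le\mu<1/(f-1)$. Then $H$ is a $\frac{\mu}{1-(f-2)\mu}$-expander.

**Theorem 6.4** *For every $f\ge2$ and $\lambda\in(0,1)$, it is NP-hard to approximate vertex cover on $\kappa$-balanced $f$-uniform $\lambda$-expanders, with repeated edges allowed, within any constant below $f^2\kappa/(f\kappa+f-1)$.*

**Proof** Let $H_0$ be an instance from Theorem 6.1, with vertex set $A$. Fix a rational $\sigma\in(1/f,2/f)$. Add a set $Z$ with $|Z|=\sigma n/\kappa$, where $n=n_0+|Z|$.

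Give each $f$-set with exactly $j$ vertices in $Z$ the *main weight* $w_j$, where
$$w_0=0,\qquad w_1=W,\qquad w_j=n^{2-j}\quad(j\ge2),$$
and $W$ is chosen below. We also add *minor weights*. Each edge of $H_0$ receives weight $n^{-2f}$. We then raise every vertex $u\in A$ to the largest degree in $A$, by spreading the missing weight evenly over the sets formed by $u$ and $f-1$ vertices of $Z$. The minor weights total $O(n^{-f})$.

Degrees are now constant on $A$ and constant on $Z$. As in Theorem 6.3, the hypergraph is $\kappa$-balanced if $\pi(Z)=\sigma$. Let $N_j=\Theta(n^f)$ count the $f$-sets with $j$ vertices in $Z$. The condition $\pi(Z)=\sigma$ is the linear equation
$$WN_1(f\sigma-1)=\sum_{j\ge2}w_jN_j(j-f\sigma)+O(n^{-f}),$$
whose last term comes from the minor weights. Since $1<f\sigma<2$, its solution satisfies $W=\Theta(1)$.

Consider the link of an $(f-2)$-set with $j$ vertices in $Z$. Apart from the zero diagonal, its main weights form a block matrix with pattern
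$$\begin{pmatrix}w_j&w_{j+1}\\ w_{j+1}&w_{j+2}\end{pmatrix}.$$
For large $n$ we have $w_jw_{j+2}\le w_{j+1}^2$, so the block matrix has at most one positive eigenvalue. Setting its diagonal to zero subtracts a positive semidefinite matrix, which preserves this property.

Every vertex of the link has degree $\Omega(n^{2-f})$, so the minor weights contribute a normalized matrix of norm $O(n^{-2})$. By Weyl's inequality, the link has second eigenvalue $O(n^{-2})$. All link graphs are connected, because every $f$-set meeting $Z$ is an edge. By Oppenheim's theorem, the hypergraph is a $\lambda$-expander for large $n$.

In the Yes case there is a cover of density at most
$$\frac\sigma\kappa+\frac1f\Big(1-\frac\sigma\kappa\Big)+\epsilon=\frac1{\rho_f(\sigma)}+\epsilon.$$
An independent set either avoids $Z$ or has fewer than $f$ vertices. So in the No case every cover has density at least $1-\epsilon$. Let $\epsilon\to0$ and $\sigma\to1/f$. ■

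**Corollary 6.5** *For every rational $\alpha\in[\frac14,\frac12)$ and all $\lambda,\epsilon\in(0,1)$, it is NP-hard to distinguish simple regular $\lambda$-expanders that have an independent set of density at least $\alpha-\epsilon$ from those in which every independent set has density at most $2\alpha-\frac12+\epsilon$.*

**Proof** Pad the graph from Theorem 6.1 with isolated vertices until they form a fraction $4\alpha-1$ of it. Its maximum independent set density is then at least $2\alpha$ or at most $4\alpha-1$, up to an arbitrarily small error. Apply the construction of Theorem 6.4 with $f=2$, $\kappa=1$ and $\sigma$ close to $1/2$. This multiplies both densities by $1-\sigma$. Finish with Lemma 6.2. ■

## 7 Concluding Remarks

For unit costs and a bounded ratio of maximum to average degree, we have determined the limiting approximation threshold of full and partial covering on one-sided expanders, for every frequency $f$. For graphs we have also determined the first-order term in $\lambda$. Some restriction on the degrees is necessary, since the lower bounds tend to $f$ as $\kappa$ grows.

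We have not determined the exact threshold at a fixed $\lambda>0$. For vertex cover on regular graphs, Theorems 3.2 and 6.3 place the best saving below 2 between $\frac{2(1-\lambda)}{3+2\lambda}$ and $\frac{2(1-\lambda)}{3-2\lambda}$. Closing this gap is the main remaining question. We also do not know whether partial and full coverage have the same threshold for every $\lambda$.

## References

[1] A. A. Ageev and M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.[2] V. L. Alev, F. G. Jeronimo, and M. Tulsiani. Approximating constraint satisfaction problems on high-dimensional expanders. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2019.

[3] M. Bafna, J.-T. Hsieh, and P. K. Kothari. Rounding large independent sets on expanders. In *Proc. ACM Symposium on Theory of Computing*, 2025. arXiv:2405.10238.

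[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2011.

[5] N. Bshouty and L. Burroughs. Massaging a linear programming solution to give a 2-approximation for a generalization of the vertex cover problem. In *Proc. Symposium on Theoretical Aspects of Computer Science*, 298–308, 1998.

[6] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825, 2025.

[7] J. Cardinal, M. Karpinski, R. Schmied, and C. Viehmann. Approximating vertex cover in dense hypergraphs. *Journal of Discrete Algorithms*, 13:67–77, 2012.

[8] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *Journal of Algorithms*, 53:55–84, 2004.

[9] V. Guruswami and A. K. Sinop. Lasserre hierarchy, higher eigenvalues, and approximation schemes for graph partitioning and quadratic integer programming with PSD objectives. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2011.

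[10] J.-T. Hsieh. Coloring 3-colorable graphs with low threshold rank. Preprint, 2025.

[11] T. Imamura and K. Iwama. Approximating vertex cover on dense graphs. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2005.

[12] Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[14] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, September 2026.

[15] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[16] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps. *Discrete & Computational Geometry*, 59:293–330, 2018.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2012.
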